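# Composing Graceful Barrier Functions: A Right-Angle Law at Relative Degree Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graceful barrier keeps a system off a wall at any approach speed by acting as a stiffening spring. This paper asks whether several such barriers, each effective alone, remain effective when their corrections are added. We consider a chain of $r$ integrators in a convex polyhedron, with unbounded inputs and a drift of linear growth. Each correction only pushes, satisfies a stiffness condition, and grows at most polynomially in the inverse distance to its wall and linearly in the state. For $r=2$, the graceful filters of Moon, Orosz and Fathy can be added in every polyhedron. For every $r\ge3$, we prove that corrections along the wall normals are jointly failsafe if and only if no two inward normals form an obtuse angle. Otherwise, some trajectory makes infinitely many amplified bounces in finite time, for every stiffness in the class. Tilting the corrections repairs an acute wedge, but no constant directions repair a bounded polytope. In a platoon model with at least three vehicles and inverse-power springs of exponent at least two, any actuator lag destroys the guarantee for bidirectional springs and preserves it for predecessor following.

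**Keywords:** control barrier functions, graceful safety control, multiple constraints, actuator lag, finite escape time

## 1. Introduction

This paper studies graceful safety in the presence of more than one wall. Moon, Orosz and Fathy [1] call a controller graceful if it protects a failsafe boundary even after a primary safety boundary has been crossed. Their constraint for relative degree two acts as a stiffening spring, and it prevents a collision whatever the approach speed. It concerns one wall, so the object may rebound as violently as the spring requires. A vehicle between two neighbors has no such freedom, because the rebound from one wall is the approach to the next.

Multiple constraints have received much attention in the control barrier function (CBF) literature. Barriers can be merged into a single function [2], and compatibility is known for high-order box constraints [3]. Breeden and Panagou [4] use nonnegative inner products between constraint directions in a sufficient condition for joint feasibility. Funnel-based barriers confine outputs at any relative degree [5]. Like those of high-order CBFs [6], these guarantees apply to initial states in a designed safe set, which restricts the initial derivatives. Grace concerns the states outside that set.

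The usual way to cover all approach speeds is to add one singular repulsive force per obstacle [7]. Energy arguments then exclude collisions in second-order models, including vehicles that push their neighbors both backward and forward [8]. An actuator lag raises the relative degree to three, where those arguments no longer apply. There are signs of trouble in earlier work. Potential fields oscillate in narrow passages [9], and scalar higher-order equations with superlinear restoring forces can blow up through oscillations [10, 11]. We are not aware of a result that identifies the regions in which singular barriers can be added.

The goal here is to identify them among convex polyhedra. Under assumptions (A1) and (A2) of Section 4, with corrections along the inward normals $\mathbf n_i$ and relative degree $r\ge3$, Theorem 3 shows that

$$
\text{the closed loop is failsafe}\iff \mathbf n_i\cdot\mathbf n_j\ge0\ \text{ for all } i,j .
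$$

The criterion does not depend on the gains, the stiffness exponent, the nominal controller or the dimension. The main work is necessity. We show that a fast trajectory leaves a wall almost along the push direction, and much faster than it arrived. For normal pushes, the limiting motion is the *slap map* of billiard theory [12, 13]. We then construct an exact solution that follows an infinite orbit of this map and avoids every corner.

Section 2 recalls the graceful constraint, and Section 3 gives two motivating examples. Section 4 contains the general results. Section 5 applies them to wedges, rooms and platoons, and Section 6 concludes.

## 2. Mathematical Background

### 2.1 Walls and safety layers

Consider $\mathbf x^{(r)}=\mathbf u$ with $\mathbf x,\mathbf u\in\mathbb R^\nu$ and $r\ge2$. Put $q=r-1$. The state is $\xi=(\mathbf x,\dot{\mathbf x},\dots,\mathbf x^{(q)})$, with norm $|\xi|=\sum_{k=0}^q|\mathbf x^{(k)}|$. There are $m$ walls, with unit inward normals $\mathbf n_i$ and clearances $y_i(\mathbf x)=\mathbf n_i\cdot\mathbf x-b_i$. Define

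$$
\Omega=\{y_i>0\ \forall i\},\qquad H_i=\{y_i=0\},\qquad F_i=\{\mathbf x\in H_i: y_l(\mathbf x)>0\ \forall l\ne i\}.
$$

Throughout, no wall is redundant, meaning that every $F_i$ is nonempty. Given safe distances $\Delta_i>0$, set $h_i=y_i/\Delta_i-1$. As in [1], the primary boundary is $h_i=0$ and the failsafe boundary is $h_i=-1$.

### 2.2 Graceful filter for one wall

Let $\chi(s)=\prod_{k=1}^r(s+\gamma_k)=\sum_{k=0}^r a_ks^k$ with all $\gamma_k>0$, and consider the constraint

$$
\chi(\partial_t)h_i\ \ge\ \frac{a_0h_i^2}{(1+h_i)^{q}} . \tag{1}
$$

For $r=2$ it reads $\ddot h_i+a_1\dot h_i+a_0h_i/(1+h_i)\ge0$, which is the constraint of [1]. For larger $r$, the exponent $q$ makes the spring stiff enough for one wall, by Lemma 1 below.

Given a nominal input $\mathbf f(t,\xi)$, the closest input satisfying (1) is $\mathbf f+\lambda_i\mathbf n_i$, where

$$
\lambda_i=\max\Big\{0,\ \Delta_i\Big[\frac{a_0h_i^2}{(1+h_i)^{q}}-\sum_{k=0}^{q}a_kh_i^{(k)}\Big]-\mathbf n_i\cdot\mathbf f\Big\}. \tag{2}
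$$

## 3. Motivating examples

### 3.1 Example #1: two constraints in one quadratic program

One could try to impose (1) for all walls at once. In a corridor, $y_1+y_2$ equals a constant width $w$, so every input gives

$$
\Delta_1\chi(\partial_t)h_1+\Delta_2\chi(\partial_t)h_2=a_0(w-\Delta_1-\Delta_2).
$$

The same combination of the right-hand sides of (1) tends to $+\infty$ at either wall. The program is therefore infeasible near the walls, already for $r=2$. This suggests adding the single-wall corrections, since their sum is always defined.

### 3.2 Example #2: added corrections at relative degree two

Let $r=2$, $|\mathbf f|\le M(1+|\xi|)$ and $\mathbf u=\mathbf f+\sum_i\lambda_i\mathbf n_i$, with $\lambda_i$ from (2). Since $h^2/(1+h)=h-1+1/(1+h)$, we have $\lambda_i=k_i/y_i+O(1+|\xi|)$ with $k_i=a_0\Delta_i^2$. The singular terms cancel in the derivative of

$$
V=1+|\mathbf x|^2+\tfrac12|\dot{\mathbf x}|^2+\sum_ik_i(y_i-\ln y_i),
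$$

and hence $\dot V\le CV$ for a constant $C$. The sublevel sets of $V$ are compact in $\Omega\times\mathbb R^\nu$. Every solution therefore stays in $\Omega$ forever, whatever the shape of $\Omega$.

To see informally what changes at $r=3$, consider $\dddot y=y^{-2}$. A fast object is hardly slowed until it enters a thin layer $y\le\delta$. To stop from speed $v$ inside that layer, it must acquire an acceleration of at least $v^2/(2\delta)$. Acceleration is now a state, and a spring that only pushes cannot remove it. The object carries this acceleration to the next wall.

## 4. Graceful safety control with several walls

### 4.1 Multi-wall framework

We allow wall $i$ to push along any constant vector $\mathbf d_i$ with $\mathbf n_i\cdot\mathbf d_i=1$. The closed loop is

$$
\mathbf x^{(r)}=\mathbf f(t,\xi)+\sum_{i=1}^m\lambda_i(t,\xi)\,\mathbf d_i . \tag{3}
$$

For $t\ge0$ and $\mathbf x\in\Omega$, the functions $\mathbf f$ and $\lambda_i$ are continuous, and locally Lipschitz in $\xi$. We assume that there are constants $M,c>0$ and $p\ge1$ such that, for all $i$, $t$ and $\xi$,

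$$
|\mathbf f|\le M(1+|\xi|),\qquad 0\le\lambda_i\le M(1+y_i^{-p})(1+|\xi|), \tag{A1}
$$

$$
\mathbf n_i\cdot\mathbf f+\lambda_i\ \ge\ c\,y_i^{-q}-M\Big(1+\sum_{k=0}^q|y_i^{(k)}|\Big). \tag{A2}
$$

Assumption (A2) says that each barrier is stiff when it acts alone. Two families satisfy both assumptions:

- The filters (2), with any nominal input of linear growth.
- Position springs behind linear actuator dynamics, $Q(\partial_t)\mathbf x=\mathbf w(t)+\sum_ik_iy_i^{-p}\mathbf d_i$. Here $Q$ is a monic scalar polynomial of degree $r$, $\mathbf w$ is bounded and continuous, $k_i>0$ and $p\ge q$.

**Definition 1.** System (3) is *failsafe* if every solution with $\mathbf x(0)\in\Omega$, and with arbitrary initial derivatives, exists and remains in $\Omega$ for all $t\ge0$.

**Definition 2.** Draw an *arrow* $i\to j$ if $\kappa_{ij}:=-\mathbf n_j\cdot\mathbf d_i>0$, that is, if wall $i$ pushes toward wall $j$. A nonempty set $J$ of walls is a *trap* if every wall in $J$ has an outgoing arrow and all arrows from $J$ end in $J$.

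We will use the following consequence of (A1). If all clearances stay bounded away from zero on a bounded time interval, then the vector field has linear growth there, and the solution extends beyond that interval.

### 4.2 Safety guarantees for cooperating walls

The first lemma is an elementary fact about one wall. It is needed in both directions of the main result.

**Lemma 1.** *Let $T<\infty$, let $y\in C^r([0,T))$ be positive, and put $N(t)=1+\max_{[0,t]}\sum_{k=0}^q|y^{(k)}|$. If $y^{(r)}\ge cy^{-q}-CN$ for some $c,C>0$, then $\inf y>0$.*

*Proof.* Put $\mu=y^{(r)}+CN\ge cy^{-q}$. Choose $t_0\in[0,T)$ with $T-t_0\le\min\{1,1/(4rC)\}$, and let $U(t)=\int_{t_0}^t\mu$. For $t\ge t_0$, Taylor's formula gives $N\le rN(t_0)+rU+N/4$, so $N\le2r(N(t_0)+U)$. Consequently,

$$
y^{(q)}\ \ge\ -N(t_0)+U-C(T-t_0)N\ \ge\ \tfrac12U-\tfrac32N(t_0).
$$

Integrating $q-1$ times yields, for a constant $C'>0$,

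$$
\dot y(t)\ \ge\ \frac12\int_{t_0}^t\frac{(t-s)^{q-1}}{(q-1)!}\,\mu(s)\,ds-C'. \tag{4}
$$

Suppose that $\inf y=0$. Then $y\to0$ along a sequence of times tending to $T$. Since $\dot y\ge-C'$, it follows that $y(t)\le C'(T-t)$ on $[t_0,T)$. Thus $\mu(s)\ge c\,(C'(T-s))^{-q}$, and the integral in (4) diverges as $t\to T$. The positive function $y$ is then eventually increasing, a contradiction. ∎

**Theorem 1.** *Let $r\ge2$ and assume (A1) and (A2). System (3) is failsafe in each of the following cases:*

*(a) There are no arrows.*

*(b) The arrows form no directed cycle, and $\lambda_i\le M(1+y_i^{-p})$ for all $i$.*

*In case (a) with the filters (2), every constraint (1) holds and $\liminf_{t\to\infty}h_i\ge0$. Moreover, with $\psi_{i,0}=h_i$ and $\psi_{i,k}=(\partial_t+\gamma_k)\psi_{i,k-1}$, the primary safe set $\{\psi_{i,k}\ge0\text{ for all }i\text{ and }k\le q\}$ is forward invariant.*

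*Proof.* Consider a solution on $[0,T)$ with $T<\infty$. It satisfies

$$
y_i^{(r)}=\mathbf n_i\cdot\mathbf f+\lambda_i+\sum_{j\ne i}(\mathbf n_i\cdot\mathbf d_j)\lambda_j . \tag{5}
$$

In case (a) the sum is nonnegative, so (A2) and Lemma 1 give $\inf y_i>0$.

In case (b), number the walls so that $j\to i$ implies $j<i$. If $\inf y_j>0$ for all $j<i$, then the corresponding $\lambda_j$ are bounded, and the sum in (5) is bounded below. Lemma 1 gives $\inf y_i>0$, and induction covers all walls. In both cases the solution extends beyond $T$.

In case (a) with (2), equation (5) implies (1), and so $\psi_{i,r}\ge0$. Apply variation of constants to $\dot\psi_{i,k-1}=-\gamma_k\psi_{i,k-1}+\psi_{i,k}$ for $k=r,\dots,1$. This gives both the invariance and $\liminf\psi_{i,k-1}\ge0$. ∎

**Remark:** A single wall has no arrows, so each barrier is failsafe when used alone. Every failure below is caused by the interaction between walls.

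### 4.3 Amplification in a single bounce

From now on $r\ge3$ and $\varepsilon=1/(10p)$. Relative to wall $i$, write $\mathbf x=\mathbf z+y\,\mathbf d_i$ with $y=y_i(\mathbf x)$. We call $\mathbf z\in H_i$ the *foot* of $\mathbf x$. Derivatives decompose in the same way.

For an arrow $i\to j$, following $\mathbf d_i$ from $H_i$ to $H_j$ defines the affine bijection

$$
\Phi_{ij}\mathbf z=\mathbf z+\frac{y_j(\mathbf z)}{\kappa_{ij}}\,\mathbf d_i .
$$

When $\mathbf d_i=\mathbf n_i$, these maps are the branches of the slap map.

**Definition 3.** A state is a *launch from wall $i$*, with height $y>0$ and rate $R$, if

$$
y^{(k)}\ge0,\quad |\mathbf z^{(k)}|\le R^{k-\varepsilon}\quad(1\le k\le q),\qquad \max_{1\le k\le q}\big(y^{(k)}\big)^{1/k}=R .
$$

A point $\mathbf z\in H_i$ is *$B$-regular for $i\to j$* if

$$
|\mathbf z|\le B,\qquad y_l(\mathbf z)\ge1/B\ \ (l\ne i),\qquad y_l(\Phi_{ij}\mathbf z)\ge1/B\ \ (l\ne j).
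$$

**Lemma 2.** *Assume $r\ge3$, (A1) and (A2). There is $K\ge3$, depending only on $r,p,M$, the walls and the directions, with the following property. Let $B\ge K$ and $R\ge B^K$. Suppose that the state at time $t_0$ is a launch from wall $i$ with rate $R$, height $\ell\in[B^{-4},B^{-2}]$, and a foot $\mathbf z_0$ that is $B$-regular for $i\to j$.*

*Then the solution exists in $\Omega$ up to a time $t_1\in(t_0,t_0+R^{-1/2}]$, at which it is a launch from wall $j$. The new height is $B^{-4}$, and the new rate and foot satisfy*

$$
R'\ge R^{1+\varepsilon},\qquad|\mathbf z_1-\Phi_{ij}\mathbf z_0|\le R^{-\varepsilon/2}.
$$

*For fixed $B,i,j$, the pair $(t_1,\xi(t_1))$ depends continuously on $(t_0,\xi(t_0))$.*

*Proof.* Write $a\lesssim b$ if $a\le B^Cb$, where $C$ depends only on the data listed for $K$. For fixed $\alpha>0$, a quantity that is $\lesssim R^{-\alpha}$ falls below any prescribed power of $1/B$ once $K$ is large. We use this finitely many times.

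Rescale time by $s=R(t-t_0)$. Derivatives now refer to $s$, and $\mathbf f,\lambda_l$ denote the original terms multiplied by $R^{-r}$. With $X=1+\sum_{k=0}^q|\mathbf x^{(k)}|$, assumption (A1) gives

$$
|\mathbf f|\le MR^{-1}X,\qquad0\le\lambda_l\le MR^{-1}(1+y_l^{-p})X. \tag{6}
$$

Set $\delta=R^{-1/(2p)}=R^{-5\varepsilon}$.

*Step 1: the flight.* Let $Y(s)=\ell+\sum_{k=1}^qc_ks^k/k!$ be the Taylor polynomial of $y_i$ at $s=0$. Its coefficients satisfy $c_k\ge0$ and $\max_kc_k=1$. Hence $Y$ is increasing and convex on $[0,\infty)$, and $Y(s)\ge s/q!$ for $s\ge1$.

Put $\bar{\mathbf x}=\mathbf z_0+Y\mathbf d_i$ and $L=y_i(\Phi_{ij}\mathbf z_0)$. Then $1/B\le L\lesssim1$ and $y_j(\bar{\mathbf x})=\kappa_{ij}(L-Y)$. Define $\bar s\lesssim1$ by $Y(\bar s)=L+B^{-4}$. Regularity gives $y_l(\bar{\mathbf x})\ge B^{-4}$ on $[0,\bar s]$ for all $l\ne j$, as well as $y_j(\mathbf x(0))\ge1/(2B)$.

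As long as $s\le\bar s$ and all clearances are at least $\delta$, (6) gives $|\mathbf x^{(r)}|\lesssim R^{-1/2}X$. Taylor's formula yields $\max X\lesssim1+R^{-1/2}\max X$. Therefore

$$
X\lesssim1,\qquad|\mathbf x^{(k)}-\bar{\mathbf x}^{(k)}|\lesssim R^{-\varepsilon}\quad(0\le k\le q).
$$

It follows that no clearance other than $y_j$ falls to $\delta$, and that $y_j$ does so at a first time $s_1<\bar s$. At that time $|Y(s_1)-L|\lesssim R^{-\varepsilon}$. Convexity gives $Y'(s_1)\ge(Y(s_1)-\ell)/s_1\gtrsim1$. With $v=-y_j'(s_1)$, we obtain

$$
|\mathbf x(s_1)-\Phi_{ij}\mathbf z_0|\lesssim R^{-\varepsilon},\qquad X(s_1)\lesssim1,\qquad1\lesssim v\lesssim1. \tag{7}
$$

*Step 2: estimates near the new wall.* Move the origin of $s$ to $s_1$, and write $\mathbf x=\mathbf z+y\,\mathbf d_j$ relative to wall $j$. Then

$$
y^{(r)}=\lambda_j+g,\qquad \mathbf z^{(r)}=\mathbf G,
$$

where $g$ and $\mathbf G$ are linear in $\mathbf f$ and the $\lambda_l$ with $l\ne j$.

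Let $W$ solve $W^{(r)}=\lambda_j$ along the trajectory, with zero initial data, and put $W^{(-1)}=\int_0^sW$. Because $\lambda_j\ge0$, the functions $W,\dots,W^{(q)}$ are nonnegative and nondecreasing. Thus

$$
W^{(k-1)}(s)\le sW^{(k)}(s)\qquad(0\le k\le q). \tag{8}
$$

Let $s_2$ be the supremum of the $s\le\delta^{1/3}$ such that, on $[0,s]$, the solution exists, $y<B^{-4}$, and $y_l>B^{-2}$ for $l\ne j$. By (7), $s_2>0$.

On $[0,s_2)$, (6) gives $|g|+|\mathbf G|\lesssim R^{-1}X$. Taylor's formula, with the same absorption as in Step 1, gives $X\lesssim1+W^{(q)}$. Integrating $r-k$ times, we find for $0\le k\le q$ that

$$
|y^{(k)}-y^{(k)}(0)-W^{(k)}|+|\mathbf z^{(k)}-\mathbf z^{(k)}(0)|\ \lesssim\ s+R^{-1}W^{(k-1)}. \tag{9}
$$

Keeping the linear term when $k=0$ gives $|y-\delta+vs-W|\lesssim s^2+R^{-1}W$. Since $s\le\delta^{1/3}$ and $v\gtrsim1$, this implies

$$
\delta-\tfrac32vs+\tfrac12W\ \le\ y\ \le\ \delta-\tfrac12vs+2W. \tag{10}
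$$

The left inequality shows that $W\le1$. Then (7) and (9) give

$$
|\mathbf z-\Phi_{ij}\mathbf z_0|\lesssim R^{-\varepsilon}. \tag{11}
$$

In particular, $y_l\ge1/(2B)$ on $[0,s_2)$ for all $l\ne j$.

Next, (8) and (9) with $k=q$ give $X\lesssim1+|y^{(q)}|$. By (5), (6) and (A2), $y$ therefore satisfies the hypothesis of Lemma 1, with constants that may depend on $R$ and $B$. So $\inf y>0$, and the solution extends beyond $s_2$. We conclude that $y(s_2)=B^{-4}$ or $s_2=\delta^{1/3}$.

*Step 3: the rebound is fast.* Suppose that $s_2=\delta^{1/3}$, and put $s_0=4\delta/v\le s_2/2$. Since $y(s_0)>0$, the right inequality in (10) forces $W(s_0)\ge\delta/2$. Because $q\ge2$, the function $W''$ is nondecreasing, and (8) gives

$$
W''(s_0)\ge W(s_0)/s_0^2\gtrsim\delta^{-1}.
$$

Hence $W(s_2)\ge\frac12W''(s_0)(s_2/2)^2\gtrsim\delta^{-1/3}$, contradicting $W\le1$. Therefore $s_2<\delta^{1/3}$ and $y(s_2)=B^{-4}$.

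*Step 4: the new state is a launch.* All quantities are now evaluated at $s_2$. By (10), $W\gtrsim1$, and by (8), $W^{(k)}\gtrsim\delta^{-k/3}$. Since $|y^{(k)}(0)|\lesssim1$, estimates (8) and (9) give $y^{(k)}\ge W^{(k)}/2>0$ for $1\le k\le q$. Thus

$$
\varrho:=\max_{1\le k\le q}\big(y^{(k)}\big)^{1/k}\gtrsim R^{5\varepsilon/3},\qquad\text{and so}\qquad\varrho\ge R^{3\varepsilon/2}.
$$

We also have $W^{(k)}\le2\varrho^k$ for $0\le k\le q$. By (9), $|\mathbf z^{(k)}|\lesssim\varrho^{k-1}$ for $1\le k\le q$.

In the original time, the new rate is $R'=R\varrho\ge R^{1+\varepsilon}$. Since $\varepsilon\le1/10$,

$$
\Big|\frac{d^k\mathbf z}{dt^k}\Big|\ \lesssim\ \frac{(R')^k}{\varrho}=(R')^{k-\varepsilon}R^{\varepsilon}\varrho^{\varepsilon-1}\ \le\ (R')^{k-\varepsilon}R^{-\varepsilon/3}.
$$

The last factor absorbs the implicit constant, so the state is a launch. The bound on its foot follows from (11), and $t_1-t_0\le(\bar s+1)/R\le R^{-1/2}$.

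Finally, $\delta$ depends continuously on the initial state, and the crossings $y_j=\delta$ and $y_j=B^{-4}$ that define $t_1$ are transversal. Continuity follows from continuous dependence of solutions on their initial data. ∎

**Remark:** Only Step 3 uses $r\ge3$. It is the quantitative form of the observation after Example #2: the acceleration needed to stop is still present after the object has stopped.

### 4.4 Ricochets in finite time

Lemma 2 cannot simply be iterated, because a launch may be aimed at a corner. We first find an orbit of the limiting maps that approaches corners at most exponentially fast.

Fix $\Lambda\ge2$ that bounds the Lipschitz constants of all $\Phi_{ij}$ and their inverses, and such that $1+|\Phi_{ij}\mathbf z|\le\Lambda(1+|\mathbf z|)$.

**Lemma 3.** *Let $J$ be a trap. There are a path $i_0\to i_1\to\cdots$ in $J$, points $\mathbf z_n^*\in F_{i_n}$ with $\mathbf z_{n+1}^*=\Phi_{i_ni_{n+1}}\mathbf z_n^*$, and $B_0\ge K$ with the following property. For $B_n=B_0^{n+1}$, every $\mathbf z\in H_{i_n}$ with $|\mathbf z-\mathbf z_n^*|\le1/B_n$ is $B_n$-regular for $i_n\to i_{n+1}$.*

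*Proof.* Fix $i_0\in J$ and a ball $D$ of $H_{i_0}$ contained in $F_{i_0}$. Let $\theta\in(0,1)$. Consider any path of $n\ge0$ arrows from $i_0$, ending at wall $i$, with composite map $\Psi$. Let $l\ne i$.

If $H_l$ is parallel to $H_i$, then $y_l\circ\Psi$ is constant, and it is positive because $F_i\ne\emptyset$. Take $\theta$ below these finitely many constants. Otherwise, $y_l\circ\Psi$ is affine with gradient of norm at least $c_1\Lambda^{-n}$, where $c_1>0$ depends only on the walls. The set where $|y_l\circ\Psi|<\theta^{n+1}$ then occupies a fraction at most $C\Lambda^n\theta^{n+1}$ of $D$, with $C$ independent of $\theta$ and the path.

For each $n$ there are at most $m^{n+1}$ choices of the path and of $l$. For small $\theta$, all these fractions sum to less than one. Choose $\mathbf z_0^*\in D$ outside all the exceptional sets.

Suppose that $\mathbf z_n^*\in F_{i_n}$ with $i_n\in J$. The ray from $\mathbf z_n^*$ along $\mathbf d_{i_n}$ enters $\Omega$. It also leaves $\Omega$, since $i_n$ has an outgoing arrow. Its exit point $\mathbf z_{n+1}^*$ lies on a wall $i_{n+1}$ with $i_n\to i_{n+1}$, so $i_{n+1}\in J$. The other clearances at that point are nonnegative, and hence at least $\theta^{n+2}$ by the choice of $\mathbf z_0^*$. This continues the orbit.

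Since $1+|\mathbf z_n^*|\le\Lambda^n(1+|\mathbf z_0^*|)$, any $B_0\ge\max\{K,\,(1+\Lambda)\theta^{-2},\,1+|\mathbf z_0^*|\}$ has the stated property. ∎

Call a solution a *ricochet* if it passes through infinitely many launches in bounded time, with rates tending to infinity. Its state is unbounded, so it cannot be continued to the time at which the launches accumulate.

**Theorem 2.** *Let $r\ge3$, assume (A1) and (A2), and suppose that there is a trap. For every $T>0$, system (3) has a ricochet that starts in $\Omega$ at time $0$ and ends by time $T$. In particular, (3) is not failsafe.*

*If $m=2$ and $\kappa_{12},\kappa_{21}\in(0,1]$, such ricochets start from a nonempty open set of states. If also $\kappa_{12}\kappa_{21}<1$, then $\max\{y_1,y_2\}$ is unbounded along the ricochets from that set.*

*Proof.* The errors in Lemma 2 may be magnified by later bounces. We cancel them through the choice of initial foot, using a fixed-point argument of the kind common in shadowing theory.

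Take the orbit of Lemma 3, and let $\Psi_n:H_{i_0}\to H_{i_n}$ be the composition of its first $n$ maps. Define

$$
\underline R_n=R_0^{\varepsilon(n+1)},\qquad\eta_n=\Lambda^{n+1}\underline R_n^{-\varepsilon/2},\qquad\rho_n=\Lambda^{-n}/B_n .
$$

These sequences are geometric, so for large $R_0$ and all $n\ge0$,

$$
\underline R_n\ge B_n^K,\qquad\sum_{k\ge n}\eta_k\le\rho_n,\qquad\sum_{k\ge0}\underline R_k^{-1/2}\le T. \tag{12}
$$

Note also that $R_0^{(1+\varepsilon)^n}\ge\underline R_n$.

Let $A_0=\{\mathbf w\in H_{i_0}:|\mathbf w-\mathbf z_0^*|\le\rho_0\}$. For $\mathbf w\in A_0$, start from

$$
\mathbf x(0)=\mathbf w+B_0^{-2}\mathbf d_{i_0},\qquad\dot{\mathbf x}(0)=R_0\mathbf d_{i_0},
$$

with all higher derivatives zero. This is a launch of rate $R_0$.

We define nested compact sets $A_n$, not yet known to be nonempty. For $\mathbf w\in A_n$, the solution will have an $n$-th launch, from wall $i_n$, with these properties:

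- Its time and state depend continuously on $\mathbf w$.
- Its rate is at least $R_0^{(1+\varepsilon)^n}$, and its height lies in $[B_n^{-4},B_n^{-2}]$.
- Its foot $\mathbf z_n$ satisfies $|\mathbf w_n-\mathbf z_0^*|\le\rho_n$, where $\mathbf w_n=\Psi_n^{-1}\mathbf z_n$.

These hold for $n=0$. If they hold for $n$, then $|\mathbf z_n-\mathbf z_n^*|\le1/B_n$. By Lemma 3 and (12), Lemma 2 applies with $B=B_n$. It defines the next launch continuously on $A_n$, and

$$
|\mathbf w_{n+1}-\mathbf w_n|\le\Lambda^{n+1}|\mathbf z_{n+1}-\Phi_{i_ni_{n+1}}\mathbf z_n|\le\eta_n .
$$

The new height $B_n^{-4}$ lies in the next required interval because $B_n\le B_{n+1}\le B_n^2$. Set

$$
A_{n+1}=\{\mathbf w\in A_n:|\mathbf w_{n+1}-\mathbf z_0^*|\le\rho_{n+1}\}.
$$

By Tietze's theorem and radial truncation, $\mathbf w_{n+1}-\mathbf w_n$ extends from $A_n$ to a continuous map $\mathbf E_n$ on $A_0$, with values parallel to $H_{i_0}$ and $|\mathbf E_n|\le\eta_n$. If $A_n$ is empty, take $\mathbf E_n=0$. By (12), the continuous map

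$$
\mathbf w\mapsto\mathbf z_0^*-\sum_{k\ge0}\mathbf E_k(\mathbf w)
$$

sends the ball $A_0$ into itself. Brouwer's theorem gives a fixed point $\mathbf w$. If this point lies in $A_n$, then

$$
\mathbf w_{n+1}=\mathbf w+\sum_{k\le n}\mathbf E_k(\mathbf w)=\mathbf z_0^*-\sum_{k>n}\mathbf E_k(\mathbf w),
$$

so it lies in $A_{n+1}$ by (12). It therefore lies in every $A_n$. Its solution is a ricochet of duration at most $\sum_k\underline R_k^{-1/2}\le T$.

Now let $m=2$ and $\kappa_{12},\kappa_{21}\in(0,1]$, so that the walls alternate. Let $\sigma_n$ be the clearance of the foot $\mathbf z_n$ from the other wall, and put $\kappa_n=\kappa_{i_ni_{n+1}}$. The image of $\mathbf z_n$ has clearance $\sigma_n/\kappa_n\ge\sigma_n$ from wall $i_n$. Hence $\mathbf z_n$ is $B_n$-regular whenever $\sigma_n\ge1/B_n$ and $|\mathbf z_n|\le B_n$.

Choose $B_0\ge\max\{K,2\Lambda\}$ so large that some $\mathbf z_0\in H_1$ has $\sigma_0>2/B_0$ and $1+|\mathbf z_0|<B_0$. Choose $R_0$ as in (12). Start from any launch with such a foot, with height in $(B_0^{-4},B_0^{-2})$ and rate above $R_0$. Each application of Lemma 2 gives

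$$
\sigma_{n+1}\ge(\sigma_n-\eta_n)/\kappa_n,\qquad1+|\mathbf z_{n+1}|\le2\Lambda(1+|\mathbf z_n|).
$$

By induction, $|\mathbf z_n|\le B_n$ and

$$
\kappa_0\cdots\kappa_{n-1}\,\sigma_n\ \ge\ \sigma_0-\sum_{k<n}\eta_k\ \ge\ 1/B_0 .
$$

Lemma 2 thus applies forever. The initial launches satisfying the inequalities of Definition 3 strictly form a nonempty open set. If $\kappa_{12}\kappa_{21}<1$, the last display gives $\sigma_n\to\infty$. ∎

**Remark:** Assumption (A2) was used only to keep the solution from ending during a bounce. In a failsafe system this cannot happen anyway. A trap therefore rules out the failsafe property under (A1) alone.

### 4.5 The right-angle law

**Theorem 3.** *Let $r\ge3$, let $\mathbf d_i=\mathbf n_i$ for all $i$, and assume (A1) and (A2). System (3) is failsafe if and only if $\mathbf n_i\cdot\mathbf n_j\ge0$ for all $i,j$.*

*Proof.* If all inner products are nonnegative, there are no arrows and Theorem 1(a) applies. Otherwise, the set $J$ of walls with an outgoing arrow is nonempty. For normal pushes, $i\to j$ implies $j\to i$. Hence $J$ is a trap, and Theorem 2 applies. ∎

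**Remark:** The condition concerns all pairs of walls, including those that do not meet. A regular hexagon fails it, although none of its corners is acute. Every polyhedron that fails it is protected by the filters (2) at $r=2$, as Example #2 shows.

## 5. Application Study

### 5.1 Scenario #1: wedges and rooms

Let $r\ge3$ and assume (A1) and (A2). In a wedge of opening angle $\varphi\in(0,\pi)$, we have $\mathbf n_1\cdot\mathbf n_2=-\cos\varphi$. Normal pushes are therefore failsafe exactly when $\varphi\ge\pi/2$. In an acute wedge, Theorem 2 gives an open set of trajectories that travel arbitrarily far in bounded time without touching either wall.

The next result shows how much is gained by tilting the pushes.

**Corollary 1.** *Let $r\ge3$ and assume (A1) and (A2).*

*(a) If some $\mathbf e$ satisfies $\mathbf n_i\cdot\mathbf e>0$ for all $i$, then the directions $\mathbf d_i=\mathbf e/(\mathbf n_i\cdot\mathbf e)$ make (3) failsafe.*

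*(b) If $\Omega$ is a corridor or a bounded polytope, then no choice of constant directions makes (3) failsafe.*

*Proof.* In (a) there are no arrows. In (b), a ray from $F_i$ along $\mathbf d_i$ must leave $\Omega$, because $y_i$ is bounded on $\Omega$. Every wall thus has an outgoing arrow, and the set of all walls is a trap. ∎

In particular, an acute wedge is repaired by letting both walls push along its bisector.

### 5.2 Scenario #2: a platoon with actuator lag

Consider vehicles at positions $x_0>\dots>x_m$, with $m\ge2$ gaps $g_k=x_{k-1}-x_k$ and no bounds on speed or input. Let

$$
\tau\dddot x_k+\ddot x_k+b\dot x_k=w_k(t)-\alpha g_k^{-p}+\beta g_{k+1}^{-p}, \tag{13}
$$

where terms involving $g_0$ or $g_{m+1}$ are omitted. Here $\tau\ge0$ is the actuator lag, $b\ge0$, $p\ge2$, and the commands $w_k$ are bounded and continuous. Each vehicle brakes for its predecessor with gain $\alpha>0$ and accelerates away from its follower with gain $\beta\ge0$.

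**Corollary 2.** *For $\tau=0$, system (13) is failsafe for every $\beta\ge0$. For $\tau>0$, it is failsafe if and only if $\beta=0$. For three vehicles with $\tau,\beta>0$, there is a nonempty open set of initial states from which the platoon length is unbounded on a bounded time interval.*

*Proof.* With coordinate vectors $\mathbf e_k$, take

$$
\mathbf n_k=\frac{\mathbf e_{k-1}-\mathbf e_k}{\sqrt2},\qquad\mathbf d_k=\frac{\sqrt2\,(\beta\mathbf e_{k-1}-\alpha\mathbf e_k)}{\alpha+\beta}.
$$

Then (13) belongs to the second family of Section 4.1, with $r=3$ if $\tau>0$ and $r=2$ if $\tau=0$. Only neighboring walls interact, and

$$
\kappa_{k,k+1}=\frac{\alpha}{\alpha+\beta},\qquad\kappa_{k,k-1}=\frac{\beta}{\alpha+\beta}.
$$

If $\beta=0$, the arrows form the chain $1\to\dots\to m$, and Theorem 1(b) applies.

If $\beta,\tau>0$, all walls together form a trap, and Theorem 2 applies. For three vehicles, $\kappa_{12}\kappa_{21}\le1/4$, which gives the last claim.

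If $\beta>0$ and $\tau=0$, put $\mu_k=(\beta/\alpha)^k$ and

$$
V=1+|\mathbf x|^2+\frac12\sum_{k=0}^m\mu_k\dot x_k^2+\frac{\alpha}{p-1}\sum_{k=1}^m\mu_kg_k^{1-p}.
$$

The singular terms cancel in $\dot V$ because $\beta\mu_{k-1}=\alpha\mu_k$. Hence $\dot V\le CV$, and the argument of Example #2 applies. ∎

## 6. Conclusion

At relative degree two, graceful filters can be added in any convex polyhedron. At every higher relative degree, normal corrections satisfying (A1) and (A2) can be added exactly when no two inward normals form an obtuse angle. The obstruction is that each wall rescues the system by sending it toward another wall at a higher rate.

The ricochets constructed here start at high speed, so they do not conflict with guarantees on restricted sets of initial states. We proved that they fill an open set only in the two-wall case. For tilted pushes, Theorems 1 and 2 leave some cases undecided, such as arrow graphs with a cycle but no trap. Corollary 1 shows that a graceful controller for a bounded room at $r\ge3$ must leave the class studied here. Corrections that pull as well as push, and so withdraw the acceleration built up during a rescue, are natural candidates.
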